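\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[linesnumbered,ruled,noend,noline]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{K-Step Opacity in Discrete Event Systems: Short Proofs for Verification and Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A system is K-step opaque if an observer can never be sure that the system was in a secret state at a given moment at most K observations ago. Balun and Masopust showed that this property can be verified in time independent of K, and that it can be transformed to and from current-state opacity in time polynomial in the size of the system and in the logarithm of K.
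  We give simpler, self-contained proofs of both results.
  The verification needs no product automaton and attains the same bounds, with operations on sets of states counted at unit cost.
  The transformations pass through language inclusion and use a binary counter with one state per bit. They yield deterministic systems in which every state is secret or non-secret. The number of observable events does not grow, provided that the input has at least two of them, or has one and each of its states is secret or non-secret.
\end{abstract}
\begin{IEEEkeywords}
  Discrete event systems, K-step opacity, Verification, Transformations, Language inclusion
\end{IEEEkeywords}

\section{Introduction}
  \IEEEPARstart{O}{pacity} formalizes the requirement that a partially observed system keeps a secret from an intruder who has its model. For finite automata, the secret is often a set of states. Current-state opacity (CSO) protects the present state only. K-step opacity (K-SO) also protects the states of the last $K$ observable steps, and infinite-step opacity (INSO) protects the whole past~\cite{SH07,SH12}. The survey of Jacob et al.~\cite{JLF16} covers these and further notions.

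  Yin and Lafortune~\cite{YL17} verify K-SO by comparing forward and backward state estimates, of which an $n$-state system may have $4^n$ pairs. Wu and Lafortune~\cite{WL13}, Wintenberg et al.~\cite{WBLO22}, and Balun and Masopust~\cite{BM21a} relate various notions of opacity to each other and to language inclusion. The constructions for K-SO in~\cite{WBLO22,BM21a} grow with the value of $K$.

  Balun and Masopust~\cite{BM21b} then proved two results; see also~\cite{BM22,BM23}. The first is that K-SO is decidable in time $O((n+m)2^n)$ and space $O(n2^n)$, where $m$ counts the transitions of the projected automaton. The second is that K-SO and CSO can be transformed to each other in time polynomial in the size of the system and in $\log K$. Their transformations preserve determinism and create no {\em neutral\/} states, that is, states outside both the secret and the non-secret set. They do not increase the number of observable events, where inputs with a single observable event are required to have no neutral states.

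  The second result takes most of the work. Its counter is assembled from recursively defined automata, analyzed by a double induction and chained according to an expansion of $K$ in central binomial coefficients. The counter is then synchronized with the system. The converse transformation, the case $K=\infty$, the encoding of events, and determinism each have their own proof.

  In this paper, we prove both results more simply (Theorems~\ref{thm:verify} and~\ref{thm:main}). For the verification, whose original proof is already short, we replace the product automaton by a one-line recurrence on sets of states. For the transformations, there are two savings. First, the counter only has to reject some string of length $k$ exactly when $k\le K$. The rejected string need not be unique, and five transition rules suffice. Second, we go from K-SO to language inclusion and back. The way back takes care of neutral states, observable events, and determinism at once, and the composition covers both directions and all values of $K$.

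  Most ingredients have appeared before. Lemma~\ref{lem:crit} is essentially the criterion of Yin and Lafortune~\cite{YL17}, and the recurrence is a form of the standard zeta transform on subsets~\cite{BHKK07}. The counter is that of Mika and Szyku{\l}a~\cite[Sec.~2]{MS21}, written as an automaton and started from a value depending on $K$; they also run it alongside an automaton, to prove hardness of a different problem. Balun et al.~\cite{BMO23} use a related counter, with two states per bit, for lower bounds on opacity verification. From~\cite{BM21a,BM21b} we take the separator $@$ between copies of the system, the pairing of system and counter events, the two terminal states, the use of binary codes and private unobservable events, and the choice of non-secret states in Section~\ref{sec:unary}. Our contribution is the shorter argument that combines them. The proofs of the two theorems rely on no cited result.

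\section{Preliminaries}
  Let $\mathbb N=\{0,1,\ldots\}$ and $\mathbb N_\infty=\mathbb N\cup\{\infty\}$. We write $\eps$ for the empty string and $|w|$ for the length of a string $w$.

  A {\em nondeterministic finite automaton\/} (NFA) $\A=(Q,\Sigma,\delta,I,F)$ has states $Q$, events $\Sigma$, initial states $I$, marked states $F$, and a transition function $\delta\colon Q\times\Sigma\to2^Q$, extended as usual to sets of states and sets of strings. It generates $L(\A)=\{w\mid\delta(I,w)\neq\emptyset\}$ and marks $L_m(\A)=\{w\mid\delta(I,w)\cap F\neq\emptyset\}$. It {\em rejects\/} the strings outside $L_m(\A)$. It is {\em deterministic\/} if it has one initial state and every $\delta(q,a)$ has at most one element.

  A {\em discrete-event system\/} (DES) $G=(Q,\Sigma,\delta,I)$ is an NFA without marking, together with a nonempty set $\Sigma_o\subseteq\Sigma$ of {\em observable\/} events. The projection $P\colon\Sigma^*\to\Sigma_o^*$ deletes all other events, and $P(w)$ is the {\em observation\/} of $w$. Every DES comes with sets $Q_S,Q_{NS}\subseteq Q$ of {\em secret\/} and {\em non-secret\/} states. The {\em projected automaton\/} $P(G)$ has states $Q$, events $\Sigma_o$, initial states $\delta(I,P^{-1}(\eps))$, and transitions $\gamma(q,a)=\delta(q,P^{-1}(a))$.

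  For $x,y\in\Sigma_o^*$, the {\em forward\/} and {\em backward estimates\/} are
  \[
    X_x=\delta(I,P^{-1}(x)),\quad
    Y_y=\{q\mid\delta(q,P^{-1}(y))\neq\emptyset\}.
  \]
  We have $Y_\eps=Q$ and, for $a\in\Sigma_o$,
  \begin{equation}\label{eq:step}
    X_{xa}=\gamma(X_x,a),\quad
    Y_{ay}=\{q\mid\gamma(q,a)\cap Y_y\neq\emptyset\}.
  \end{equation}
  Thus $X_x$ consists of the states that $P(G)$ reaches under $x$, and $Y_y$ of the states from which $P(G)$ can generate $y$.

\section{Verification of K-Step Opacity}
  We use the definition of~\cite{BM21b}, which admits neutral states.

  \begin{defn}\label{def:kso}
    Let $K\in\mathbb N_\infty$. A DES $G$ is {\em K-step opaque\/} if, whenever strings $s,t$ satisfy $|P(t)|\le K$ and $\delta(\delta(I,s)\cap Q_S,t)\neq\emptyset$, some strings $s',t'$ with $P(s')=P(s)$ and $P(t')=P(t)$ satisfy $\delta(\delta(I,s')\cap Q_{NS},t')\neq\emptyset$. The cases $K=0$ and $K=\infty$ are CSO and INSO.
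  \end{defn}

  All our proofs start from the following reformulation.

  \begin{lem}\label{lem:crit}
    A DES $G$ is K-SO iff all $x,y\in\Sigma_o^*$ with $|y|\le K$ satisfy
    \begin{equation}\label{eq:crit}
      X_x\cap Y_y\cap Q_S\neq\emptyset
      \ \Longrightarrow\
      X_x\cap Y_y\cap Q_{NS}\neq\emptyset.
    \end{equation}
  \end{lem}
  \begin{proof}
    For $T\subseteq Q$, the set $X_x\cap Y_y\cap T$ is nonempty iff $\delta(\delta(I,s)\cap T,t)\neq\emptyset$ for some $s\in P^{-1}(x)$ and $t\in P^{-1}(y)$. Apply this to $T=Q_S$ and $T=Q_{NS}$ in Definition~\ref{def:kso}.
  \end{proof}

  Condition~\eqref{eq:crit} says that a backward estimate that avoids $X_x\cap Q_{NS}$ also avoids $X_x\cap Q_S$. It suffices to test this for the union of all backward estimates avoiding $X_x\cap Q_{NS}$. Algorithm~\ref{alg} tabulates these unions.

  \begin{algorithm}[h]
    \DontPrintSemicolon
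    \caption{Deciding K-step opacity}\label{alg}
    \KwIn{A DES $G$ and $K\in\mathbb N_\infty$.}
    Compute $\X=\{X_x\mid x\in\Sigma_o^*\}$\;
    Compute $\Y=\{Y_y\mid y\in\Sigma_o^*,\ |y|\le K\}$\;
    \For{$Z\subseteq Q$ in increasing order of bit vectors}{
      \lIf{$Z\in\Y$}{$U(Z):=Z$}
      \lElse{$U(Z):=\bigcup_{q\in Z}U(Z\setminus\{q\})$}
    }
    \Return {\tt true} iff every $X\in\X$ satisfies
      $X\cap Q_S\cap U(Q\setminus(X\cap Q_{NS}))=\emptyset$\;
  \end{algorithm}

  For example, let $G$ have the states $1,2,3$, the initial states $1,2$, and one observable transition $(1,a,3)$, and let $Q_S=\{1\}$ and $Q_{NS}=\{2,3\}$. Only $X_\eps=\{1,2\}$ meets $Q_S$, so the test is whether $1\notin U(\{1,3\})$. For $K=0$, we have $\Y=\{Q\}$ and $U(\{1,3\})=\emptyset$, and $G$ is CSO. For $K=1$, the set $Y_a=\{1\}$ joins $\Y$ and the test fails.

  We store subsets of $Q$ as bit vectors and count elementary operations on them at unit cost. This convention also underlies~\cite{BM21b}, where each transition of the observer is charged constant time. The bounds do not include reading the input or storing $G$ and $P(G)$.

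  \begin{thm}\label{thm:verify}
    Algorithm~\ref{alg} returns {\tt true} iff $G$ is K-SO. If $P(G)$ has $n$ states and $m$ transitions, it needs time $O((n+m)2^n)$ and $O(n2^n)$ bits of space, for every $K\in\mathbb N_\infty$.
  \end{thm}
  \begin{proof}
    By induction, $U(Z)$ is the union of all $Y\in\Y$ with $Y\subseteq Z$: this is clear if $Z\in\Y$, and otherwise every such $Y$ misses some $q\in Z$. Hence the test fails iff there are $X\in\X$ and $Y\in\Y$ such that $Y$ avoids $X\cap Q_{NS}$ and meets $X\cap Q_S$. By Lemma~\ref{lem:crit}, this happens iff $G$ is not K-SO.

    We obtain $P(G)$ in time $O((n+m)n^2)$ by composing each of the at most $m$ observable transitions of $G$ with the reflexive and transitive closure of the unobservable ones. The families $\X$ and $\Y$ are found by breadth-first search along~\eqref{eq:step} from $X_\eps$ and from $Q$, the second search being cut off at depth $K$. Whatever $K$ is, each search expands at most $2^n$ sets. One pass through the $m$ transitions, grouped by events, gives all nonempty successors of a set, and the empty set does not affect the test. The remaining lines take time $O(n2^n)$. The algorithm stores $O(2^n)$ sets of $n$ bits each.
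  \end{proof}

  Both maps in~\eqref{eq:step} preserve unions, so they can be tabulated on all subsets of $Q$ with one union per entry. For $\ell=|\Sigma_o|$, this gives time $O((n+\ell)2^n)$ at the price of storing $O(\ell2^n)$ sets. Note that $m$ may be as large as $\ell n^2$.

  Lemma~\ref{lem:crit} also gives the correctness of the algorithm of~\cite{BM21b}. That algorithm starts from the pairs $(q,X_x\cap Q_{NS})$ with $q\in X_x\cap Q_S$, moves both components by $\gamma$, and looks for a pair $(\cdot,\emptyset)$ within $K$ steps. A string $y$ leads to such a pair iff $q\in Y_y$ and $X_x\cap Q_{NS}\cap Y_y=\emptyset$, that is, iff $q$ witnesses a violation of~\eqref{eq:crit}.

\section{Relations among the Opacity Notions}
  We transform K-SO to the inclusion of two NFA languages, and inclusion to $K'$-SO for all $K'$ simultaneously. We then treat a single observable event and collect the result in Theorem~\ref{thm:main}. The parameter $K$ is given in binary or as the symbol $\infty$, and {\em polynomial time\/} refers to this encoding.

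\subsection{Transforming K-SO to Language Inclusion}
  Lemma~\ref{lem:counter} in the appendix constructs, in polynomial time, an NFA $\C_K$ over an alphabet $\Gamma$ that rejects some string of length $k$ iff $k\le K$. For $y\in\Sigma_o^*$ and $z\in\Gamma^*$ of equal length, let $\langle y,z\rangle$ be the string over $\Sigma_o\times\Gamma$ with the components $y$ and $z$. With a new event $@$, with $x$ ranging over $\Sigma_o^*$, and for $T\subseteq Q$, we define
  \begin{align*}
    L_T&=\{x@\langle y,z\rangle\mid X_x\cap Y_y\cap T\neq\emptyset\},\\
    M&=\{x@\langle y,z\rangle\mid z\in L_m(\C_K)\}.
  \end{align*}

  An NFA for $L_T$ consists of two copies of $P(G)$, with an $@$-transition from each state of $T$ in the first copy to the same state in the second. The first copy supplies the initial states. The second copy reads $(a,j)$ as $a$, and its states are the marked ones.

  An NFA for $M$ consists of $\C_K$, reading $(a,j)$ as $j$, and of a new state, which is the only initial one. This state has self-loops under $\Sigma_o$ and $@$-transitions to the initial states of $\C_K$. Taking a disjoint union, we obtain NFAs for both sides of the following inclusion in polynomial time.

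  \begin{lem}\label{lem:toincl}
    The DES $G$ is K-SO iff $L_{Q_S}\subseteq L_{Q_{NS}}\cup M$.
  \end{lem}
  \begin{proof}
    A string $x@\langle y,z\rangle$ violates the inclusion iff $x,y$ violate~\eqref{eq:crit} and $\C_K$ rejects $z$. A rejected string $z$ of length $|y|$ exists iff $|y|\le K$. The claim follows from Lemma~\ref{lem:crit}.
  \end{proof}

\subsection{Transforming Language Inclusion to $K'$-SO}
  Consider a finite directed graph with some initial vertices, whose edges are labeled by strings of observable events. We {\em expand\/} it to a DES in two steps. First, we add a new vertex, which becomes the only initial state, with $\eps$-labeled edges to the former initial vertices. Second, we replace every edge $e$ with label $w$ by a path through fresh states that spells $u_ew$, where $u_e$ is an unobservable event used only for $e$. The resulting DES is deterministic. The observations of its paths between two vertices of the graph are exactly the labels of the paths between them in the graph.

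  Now let $\A$ and $\B$ be NFAs over $\Delta=\{d_1,\ldots,d_r\}$, and let $h\colon\Delta^*\to\{0,1\}^*$ be the injective morphism with $h(d_i)=0^i1$. In the disjoint union of $\A$ and $\B$, we
  \begin{enumerate}
    \item replace every label $d$ by $h(d)$;
    \item add a state $q_s$, with an edge labeled $1$ from every marked state of $\A$;
    \item add a state $q_{ns}$, with an edge labeled $1$ from every marked state of $\B$.
  \end{enumerate}
  Let $H$ be the expansion of this graph, with $q_s$ secret and all other states non-secret. It is constructed in polynomial time, and its observable events are $0$ and $1$.

  \begin{lem}\label{lem:fromincl}
    For every $K'\in\mathbb N_\infty$, the DES $H$ is $K'$-SO iff $L_m(\A)\subseteq L_m(\B)$.
  \end{lem}
  \begin{proof}
    No transition leaves $q_s$, so only $y=\eps$ matters in~\eqref{eq:crit}. Thus $H$ is $K'$-SO iff every observation reaching $q_s$ also reaches another state. The observations reaching $q_s$ are the strings $h(w)1$ with $w\in L_m(\A)$, and those reaching $q_{ns}$ are the strings $h(w)1$ with $w\in L_m(\B)$. The remaining states are reached only by prefixes of strings of $h(\Delta^*)$. No string $h(w)1$ is such a prefix, because it equals $1$ or ends with $11$. Since $h$ is injective, the claim follows.
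  \end{proof}

\subsection{Transforming Systems with a Single Observable Event}\label{sec:unary}
  Let $\Sigma_o=\{a\}$, let $G$ have $n$ states, none of them neutral, and write $X_i$ and $Y_j$ for $X_{a^i}$ and $Y_{a^j}$. We have $Y_0\supseteq Y_1\supseteq\cdots$, and each of these sets determines the next by~\eqref{eq:step}. Hence $Y_j=Y_n$ for $j\ge n$, and only $j\le k=\min\{K,n\}$ matter in Lemma~\ref{lem:crit}.

  If $X_n=\emptyset$, we decide K-SO by testing~\eqref{eq:crit} for $i<n$ and $j\le k$. We let $H$ have one state and no transitions, the state being non-secret if $G$ is K-SO and secret otherwise.

  If $X_n\neq\emptyset$, we add to $P(G)$ a new state $q^\star$ and the transitions $(q,a,q^\star)$ for all $q\in Q\cup\{q^\star\}$, and let $H$ be the expansion of the result. The states of $N=Q_{NS}\cap Y_k$ are non-secret in $H$, and all others are secret.

  In both cases, $H$ is constructed in polynomial time.

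  \begin{lem}\label{lem:unary}
    Let $G$ have one observable event and no neutral states. For every $K'\in\mathbb N_\infty$, $G$ is K-SO iff $H$ is $K'$-SO.
  \end{lem}
  \begin{proof}
    The case $X_n=\emptyset$ is immediate. Otherwise, $P(G)$ has a reachable cycle, so every $a^{i+j}$ is an observation of $G$, and every $X_i\cap Y_j$ is nonempty. As there are no neutral states, implication~\eqref{eq:crit} is equivalent to its conclusion. Hence $G$ is K-SO iff every $X_i$ meets $N$.

    The DES $H$ also has no neutral states and produces all observations, so~\eqref{eq:crit} is again equivalent to its conclusion. In $H$, the observation $a^i$ reaches exactly the non-secret states $X_i\cap N$, and each of them can produce every $a^j$. Hence $H$ is $K'$-SO iff every $X_i$ meets $N$.
  \end{proof}

\subsection{Transforming K-SO to CSO and Back}
  We can now state the main result.

  \begin{thm}\label{thm:main}
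    Given a DES $G$ and $K\in\mathbb N_\infty$, one can construct, in time polynomial in the size of $G$ and in the length of the binary encoding of $K$, a deterministic DES $H$ without neutral states such that, for every $K'\in\mathbb N_\infty$,
    \[
      G\text{ is $K$-SO}\iff H\text{ is $K'$-SO}.
    \]
    The DES $H$ can be chosen with two observable events and one secret state. If $G$ has one observable event and no neutral states, $H$ can instead be chosen with one observable event.
  \end{thm}
  \begin{proof}
    Apply Lemma~\ref{lem:fromincl} to the NFAs for the two sides of the inclusion in Lemma~\ref{lem:toincl}. The last claim is Lemma~\ref{lem:unary}.
  \end{proof}

  The choice $K'=0$ transforms K-SO, including INSO, to CSO. The choice $K=0$ transforms CSO to $K'$-SO by a construction independent of $K'$.

  Deciding $L_m(\A)\subseteq L_m(\B)$ for NFAs $\A$ and $\B$ is \textsc{PSpace}-complete~\cite{SM73}. Lemmas~\ref{lem:toincl} and~\ref{lem:fromincl} therefore also recover the complexity result of~\cite{BM21b}.

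  \begin{cor}
    Deciding K-SO is \textsc{PSpace}-complete, both for every fixed $K\in\mathbb N_\infty$ and for $K$ given in binary, even for deterministic systems with two observable events, one secret state, and no neutral states.\qed
  \end{cor}

\section{Conclusions}
  We derived the verification bound and the transformations of Balun and Masopust~\cite{BM21b} from the single condition~\eqref{eq:crit}. Taking unions of backward estimates turns this condition into an algorithm. Reading it as a language inclusion turns it into a transformation, in which $K$ only determines the size and the initial states of a binary counter. As in~\cite{BM21b}, a single observable event is preserved for inputs without neutral states.

\appendix[A Binary K-Step Counter]
  For $K=\infty$, let $\C_K$ be a one-state NFA over $\Gamma=\{0\}$ with no marked state. For finite $K$, we adapt the counter of Mika and Szyku{\l}a~\cite{MS21}. Let $b\ge1$ be least with $K<2^b$, and let $\Gamma=\{0,\ldots,b-1\}$. The NFA $\C_K$ has the states $p,c_0,\ldots,c_{b-1},f$ and, for every event $j\in\Gamma$, the transitions
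  \begin{gather*}
    (p,j,p),\quad(p,j,c_j),\quad(c_j,j,f),\quad(f,j,f),\\
    (c_i,j,c_i)\ \text{ for all } i>j.
  \end{gather*}
  Only $f$ is marked. The initial states are $p$ and those $c_i$ for which the binary digit of $K$ of weight $2^i$ is zero.

  \begin{lem}\label{lem:counter}
    For $K\in\mathbb N_\infty$ and $k\in\mathbb N$, the NFA $\C_K$ rejects some string of length $k$ iff $k\le K$.
  \end{lem}
  \begin{proof}
    The case $K=\infty$ is trivial, so let $K$ be finite. Once $f$ is among the current states, it stays there. Until then, the set of current states is $\{p\}\cup\{c_i\mid i\in S\}$ for some $S\subseteq\Gamma$. Call $\sum_{i\in\Gamma\setminus S}2^i$ its {\em value}. The value is non-negative and initially equals $K$.

    An event $j\in S$ leads to $f$. An event $j\notin S$ avoids $f$ and changes $S$ to $\{j\}\cup\{i\in S\mid i>j\}$, which lowers the value by
    \[
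      2^j-\sum_{i\in S,\ i<j}2^i\ \ge\ 1.
    \]
    Hence no rejected string is longer than $K$. While the value is positive, the event $j=\min(\Gamma\setminus S)$ exists and lowers it by exactly one. This gives rejected strings of all lengths up to $K$.
  \end{proof}

  For example, $\C_6$ has five states and starts with $S=\{0\}$. The string $102010$ takes $S$ through $\{1\}$, $\{0,1\}$, $\{2\}$, $\{0,2\}$, $\{1,2\}$, and $\{0,1,2\}$, with the values $5,4,\ldots,0$. Any seventh event leads to $f$.

\begin{thebibliography}{99}
\bibitem{SH07}
A.~Saboori and C.~N. Hadjicostis, ``Notions of security and opacity in discrete event systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2007.

\bibitem{SH12}
A.~Saboori and C.~N. Hadjicostis, ``Verification of infinite-step opacity and complexity considerations,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.

\bibitem{JLF16}
R.~Jacob, J.-J. Lesage, and J.-M. Faure, ``Overview of discrete event systems opacity: Models, validation, and quantification,'' \emph{Annu. Rev. Control}, vol.~41, 2016.

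\bibitem{YL17}
X.~Yin and S.~Lafortune, ``A new approach for the verification of infinite-step and K-step opacity using two-way observers,'' \emph{Automatica}, vol.~80, 2017.

\bibitem{WL13}
Y.-C. Wu and S.~Lafortune, ``Comparative analysis of related notions of opacity in centralized and coordinated architectures,'' \emph{Discrete Event Dyn. Syst.}, vol.~23, 2013.

\bibitem{WBLO22}
A.~Wintenberg, M.~Blischke, S.~Lafortune, and N.~Ozay, ``A general language-based framework for specifying and verifying notions of opacity,'' \emph{Discrete Event Dyn. Syst.}, vol.~32, 2022, arXiv:2103.10501.

\bibitem{BM21a}
J.~Balun and T.~Masopust, ``Comparing the notions of opacity for discrete-event systems,'' \emph{Discrete Event Dyn. Syst.}, vol.~31, 2021, arXiv:2102.02889.

\bibitem{BM21b}
J.~Balun and T.~Masopust, ``K-step opacity in discrete event systems: Verification, complexity, and relations,'' 2021, arXiv:2109.02158.

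\bibitem{BM22}
J.~Balun and T.~Masopust, ``On transformations among opacity notions,'' in \emph{Proc. IEEE Int. Conf. Systems, Man, and Cybernetics}, 2022.

\bibitem{BM23}
J.~Balun and T.~Masopust, ``Verifying weak and strong k-step opacity in discrete-event systems,'' \emph{Automatica}, vol.~155, 2023, arXiv:2204.01286.

\bibitem{BHKK07}
A.~Bj{\"o}rklund, T.~Husfeldt, P.~Kaski, and M.~Koivisto, ``Fourier meets M{\"o}bius: Fast subset convolution,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2007.

\bibitem{MS21}
M.~Mika and M.~Szyku{\l}a, ``The Frobenius and factor universality problems of the Kleene star of a finite set of words,'' \emph{J. ACM}, vol.~68, 2021, arXiv:1902.06702.

\bibitem{BMO23}
J.~Balun, T.~Masopust, and P.~Osi{\v c}ka, ``Speed me up if you can: Conditional lower bounds on opacity verification,'' in \emph{Proc. MFCS}, LIPIcs, vol.~272, 2023, arXiv:2304.09920.

\bibitem{SM73}
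L.~J. Stockmeyer and A.~R. Meyer, ``Word problems requiring exponential time,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1973.
\end{thebibliography}

\end{document}
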